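\documentclass[leqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Nearly tight bounds for the length of divisible minimal codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For large $q$ and $k$, the length of the shortest minimal code of dimension $k$ over $\F_q$ is known only up to a factor of about $2$. The upper bound comes from a random construction in which all weights are divisible by $q$.

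We show that, among highly divisible codes over large fields, this type of construction is asymptotically optimal. Let $\Delta=q^a\geq q$ be a power of the characteristic. We prove that the shortest $\Delta$-divisible minimal code of dimension $k$ has length $(2+o(1))\Delta k/a$ when $q$, $a$ and $k/a$ all tend to infinity. For fixed $q$ and $\Delta=q$, our lower bound is $(\frac32-o(1))qk$. The main ingredient is a version of Jamison's theorem for divisible codes. For $\Delta$-divisible strong $s$-blocking multisets of large dimension, we show in the same way that the factor $s+1$ of the random construction is asymptotically right as $q$ and $a/s$ tend to infinity.
\end{abstract}

\maketitle

\section{Introduction}

A linear code is minimal if no support of a nonzero codeword is properly contained in another one. These codes correspond to strong blocking sets in projective spaces \cite{ABNgeo,Tang}, and a central question about them is to estimate the least length $m(k,q)$ of a minimal code of dimension $k$ over $\F_q$.

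Alfarano, Borello, Neri and Ravagnani \cite{3CB} proved that $m(k,q)\geq (q+1)(k-1)$. Scotti \cite{Scotti} and, independently, Bishnoi, D'haeseleer, Gijswijt and Potukuchi \cite{BDGP} improved this for large $k$. Their method has two steps: the minimum distance of a minimal code is large, and by the MRRW bound a short code cannot have such a distance. In the form given in \cite{Scotti}, the conclusion is
\[
\liminf_{k\to\infty}\frac{m(k,q)}{k}\geq q+\varepsilon(q),\qquad 1.52<\varepsilon(q)\leq \sqrt2+\tfrac12 .
\]
In the other direction, a union of random lines gives $m(k,q)\leq 2(q+1)k$, and slightly less \cite{ABN,BDGP}. We refer to \cite{BK} for a recent account. The coefficient of $qk$ thus lies somewhere between $1$ and $2$, and one would like to know whether a two-step argument can ever reach $2$.

A union of lines, counted with multiplicity, gives a code whose weights are all divisible by $q$. Many of the optimal codes of small dimension are divisible as well. This led Chubenko and Kurz \cite{CK} to introduce the least length $m(k,q;\Delta)$ of a minimal code of dimension $k$ whose weights are all divisible by $\Delta$. We show that for this function the two-step argument, with both steps strengthened, does reach the random bound in the limit.

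The following notation is fixed for the whole note. We write $q=p^f$ with $p$ prime, we let $\Delta\geq q$ be a power of $p$, and we put
\[
a=\log_q\Delta,\qquad \eta=\frac{1}{f(p-1)}\leq\frac1{\log_2 q}.
\]
The number $a$ need not be an integer. A factor of the divisor that is prime to $p$ would only repeat the code \cite{Ward81,CK}.

\medskip

\noindent\textbf{Theorem A.} For every $k\geq2$,
\[
\frac{k-1}{a+\eta}+\frac{k-\log_q(2k)}{a+1}-1\ \leq\ \frac{m(k,q;\Delta)}{\Delta}\ \leq\ \frac{q}{q-1}\left\lceil\frac{2k}{\lfloor a\rfloor}\right\rceil .
\]
If $q$ is prime or if $\Delta=q$, then $\eta$ may be replaced by $0$. In particular, when $q$, $a$ and $k/a$ all tend to infinity,
\[
m(k,q;\Delta)=(2+o(1))\,\frac{\Delta k}{a}.
\]

\medskip

For $\Delta=q$ this gives $\liminf_k m(k,q;q)/k\geq 3q/2$, which exceeds the bounds of \cite{Scotti,BDGP} for every $q\geq4$. For large $\Delta$, the best earlier lower bound that we know is $\Delta k/(a+1)$. It follows from Ward's divisible code bound \cite{Ward92} and makes no use of minimality. Theorem A essentially doubles it.

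The first step of the method is the inequality $d\geq(q-1)(k-1)+1$ of \cite{3CB}, which is equivalent to Jamison's theorem on affine blocking sets \cite{Jamison,BS}. Our main tool extends it to divisible codes.

\medskip

\noindent\textbf{Theorem B.} The minimum distance of a $\Delta$-divisible minimal code of dimension $k\geq2$ over $\F_q$ satisfies
\[
d\geq\frac{\Delta(k-1)}{\alpha},\qquad\text{where }\ \alpha=\max\Big\{\frac{qa}{q-1},\ a+\eta\Big\}.
\]

\medskip

When $a$ is an integer, $\alpha$ cannot be replaced by any number smaller than $a$ (Remark \ref{rem:tight}).

Minimal codes are the case $s=1$ of strong $s$-blocking sets. For these sets, the known lower and upper bounds differ by a factor of about $s+1$ when $q$ is large \cite{BDGP}. Let $m_s(k,q;\Delta)$ be the corresponding least length for $\Delta$-divisible codes (Definition \ref{def:s}).

\medskip

\noindent\textbf{Theorem C.} Fix $q$, $\Delta$ and an integer $s$ with $1\leq s\leq a$. Then
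\[
\frac1{a+1}+\frac{q-1}{q}\sum_{j=0}^{s-1}\frac1{a+1-j}\ \leq\ \liminf_{k\to\infty}\frac{m_s(k,q;\Delta)}{\Delta k}\ \leq\ \limsup_{k\to\infty}\frac{m_s(k,q;\Delta)}{\Delta k}\ \leq\ \frac q{q-1}\cdot\frac{s+1}{\lfloor a\rfloor+1-s}.
\]
Both ends are $(1+o(1))(s+1)/a$ when $q$ and $a/s$ tend to infinity.

\medskip

The upper bounds above are the random construction of \cite{ABN,BDGP}, applied to subspaces of larger dimension, and we claim no novelty for them. For unions of subspaces over large fields, lower bounds of the same shape are due to Fancsali and Sziklai \cite{FS1,FS2} (see also \cite{HN}), who obtain them by letting a hyperplane contain as many of the subspaces as possible. Our overall strategy is modelled on theirs. The difficulty is that a divisible code need not contain any subspace, and we replace their linear algebra by $p$-adic estimates in the tradition of Ax \cite{Ax} and Ward \cite{Ward92,Ward01}. The case $\Delta=q$ of Theorem A only combines known inequalities, although we have not seen it stated. The new ingredients are Propositions \ref{prop:jamison} and \ref{prop:bruen}. We do not improve the bounds on the unrestricted function $m(k,q)$.

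\bigskip

\noindent\textbf{Outline:} Section 2 collects the definitions and the $p$-adic estimates. Section 3 deals with the minimum distance and proves Theorem B. In Section 4 we deduce Theorem A and discuss the limits of the method. Section 5 is devoted to Theorem C.

\section{Preliminaries}

\subsection{Minimal codes and strong blocking sets}

An $[n,k]_q$-code is a $k$-dimensional subspace $\C$ of $\F_q^n$. We write $\sigma(x)$ for the support of a word $x$ and $\wt(x)$ for its weight. The code is \emph{$D$-divisible} if $D$ divides $\wt(x)$ for all $x\in\C$. Multiplying coordinates by nonzero scalars changes no support, and we shall do so freely.

\begin{definition}\label{def:s}
A code $\C$ of dimension $k\geq s+1$ is \emph{$s$-minimal} if, for all linearly independent $y_0,\dots,y_s\in\C$, there is a coordinate at which $y_1,\dots,y_s$ vanish and $y_0$ does not. The least length of a $\Delta$-divisible $s$-minimal code of dimension $k$ over $\F_q$ is denoted $m_s(k,q;\Delta)$.
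\end{definition}

Equivalently, the nonzero columns of a generator matrix form a \emph{strong $s$-blocking multiset}: they meet every subspace of codimension $s$ of ${\rm PG}(k-1,q)$ in a spanning set. A code is $1$-minimal exactly when it is minimal, so $m_1(k,q;\Delta)=m(k,q;\Delta)$.

\begin{theorem}[{\cite[Theorem 2.8]{3CB}}]\label{thm:known}
A minimal $[n,k]_q$-code has minimum distance at least $(q-1)(k-1)+1$.
\end{theorem}

For the sake of completeness, we include the random construction.

\begin{proposition}\label{prop:upper}
If $1\leq s\leq a$ and $k\geq s+1$, then
\[
m_s(k,q;\Delta)\leq\frac{q\Delta}{q-1}\left\lceil\frac{(s+1)k}{\lfloor a\rfloor+1-s}\right\rceil .
\]
\end{proposition}

\begin{proof}
Let $b=\lfloor a\rfloor$ and $M=\lceil (s+1)k/(b+1-s)\rceil$. Choose independent uniformly random linear maps $\psi_1,\dots,\psi_M:\F_q^k\to\F_q^{b+1}$. For linearly independent $u_0,\dots,u_s$, the vector $\psi_i(u_0)$ lies in $\langle\psi_i(u_1),\dots,\psi_i(u_s)\rangle$ with probability at most $q^{s-b-1}$. There are fewer than $q^{(s+1)k}$ such tuples, so the maps can be chosen in such a way that no tuple has this property for all $i$.

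Encode each $\psi_i(u)$ with the simplex code of dimension $b+1$, repeated $\Delta/q^b$ times. This inner code has length less than $q\Delta/(q-1)$, its only nonzero weight is $\Delta$, and every nonzero linear form on $\F_q^{b+1}$ is proportional to one of its coordinates. The resulting code is therefore $\Delta$-divisible and $s$-minimal of dimension $k$.
\end{proof}

\subsection{Heights}

Let $K$ be an algebraic closure of $\mathbb{Q}_p$, with valuation $v$ normalised by $v(q)=1$, and let $\OO$ be its valuation ring. We view $\F_q$ inside the residue field. The Teichm\"uller map $\omega:\F_q\to\OO$ sends $0$ to $0$, and sends $c\neq0$ to the $(q-1)$-th root of unity that reduces to $c$. If $S_p(j)$ is the sum of the digits of $j$ in base $p$, the formulas of Legendre and Kummer give
\begin{equation}\label{eq:legendre}
v(j!)=\eta\,(j-S_p(j))\leq j-1\quad(j\geq1),\qquad v\binom{L}{r}\leq\log_qL\quad(1\leq r\leq L).
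\end{equation}

Let $V$ be a finite vector space over $\F_q$. Every function $g:V\to K$ has a unique expansion $g=\sum_\chi\hat g(\chi)\chi$ in the additive characters $\chi:V\to K^*$.

\begin{definition}
The \emph{height} of $g$ is $h(g)=\max_\chi\big(-v(\hat g(\chi))\big)$. A family of power series $F_x(T)=\sum_{j\geq0}g_j(x)T^j$, indexed by $x\in V$, has \emph{slope at most $\mu$} if $h(g_j)\leq\mu j$ for all $j\geq 0$.
\end{definition}

We have $h(g+g')\leq\max\{h(g),h(g')\}$ and $h(gg')\leq h(g)+h(g')$. Hence sums and products of families of slope at most $\mu$ have slope at most $\mu$. Replacing $T$ by $T^e$ divides the slope by $e$. Precomposing a function with an additive map does not increase its height. Finally, the coefficient of the trivial character is $|V|^{-1}\sum_xg(x)$, so that
\begin{equation}\label{eq:key}
\dim V\leq h(g)+v\Big(\sum_{x\in V}g(x)\Big).
\end{equation}

Rational powers of a series $E$ with constant term $1$ are defined by $E^r=\exp(r\log E)$.

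\begin{lemma}\label{lem:slope}
Let $b\geq0$, let $\ell:V\to\F_q$ be linear, and let $E(T)=1+\sum_{j\geq1}e_jT^j\in K[[T]]$ satisfy $v(e_j)\geq-bj-v(j!)$ for all $j\geq1$.
\begin{enumerate}
\item For every $\phi:\F_q\to\OO$, the family $E(\phi(\ell(x))T)$ has slope at most $b+1$.
\item The family $E(\omega(\ell(x))T)$ has slope at most $b+\eta$.
\end{enumerate}
The hypothesis on $E$ holds for $E=(1\pm T)^r$ whenever $r\in\mathbb{Q}$ and $v(r)\geq-b$.
\end{lemma}

\begin{proof}
The last assertion is clear from $\binom rj=r(r-1)\cdots(r-j+1)/j!$.

Any function $\F_q\to\OO$ has height at most $1$. So in (1), the coefficient of $T^j$ with $j\geq1$ has height at most $bj+v(j!)+1\leq(b+1)j$.

For (2) we need $h(\omega)\leq\eta$, which is the simplest case of Stickelberger's theorem. If $q=2$, then $\eta=1$ and there is nothing to prove. Let $q>2$, let $\zeta\in K$ be a primitive $p$-th root of unity, and put $G^{\pm}=\sum_{c\neq0}\omega(c)^{\pm1}\zeta^{\Tr c}$. These Gauss sums satisfy $G^+G^-=\pm q$. The element
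\[
\frac{G^-}{\zeta-1}=\sum_{c\neq0}\omega(c)^{-1}\,\frac{\zeta^{\Tr c}-1}{\zeta-1}
\]
reduces to $\sum_{c\neq0}c^{-1}\Tr c=-1$, so $v(G^-)=v(\zeta-1)=\eta$. Every nonzero Fourier coefficient of $\omega$ is a unit multiple of $G^+/q$, and thus $h(\omega)=\eta$.

Now $\omega^{p^t}$ is the composite of $\omega$ with the additive map $c\mapsto c^{p^t}$, so it also has height at most $\eta$. Expanding $j$ in base $p$ gives $h(\omega^j)\leq\eta S_p(j)$. By \eqref{eq:legendre}, the coefficient of $T^j$ in (2) has height at most $bj+\eta(j-S_p(j))+\eta S_p(j)=(b+\eta)j$.
\end{proof}

\subsection{Ward's bound}

The next result will take the place of the MRRW bound. Its proof is short in the present language, and it serves as a model for the later ones.

\begin{theorem}[Ward \cite{Ward92}]\label{thm:ward}
Let $D=q^b$ be a power of $p$ with $b\geq0$, and let $1\leq r\leq L$. If all nonzero weights of an $[n,k]_q$-code lie in $\{(L-r+1)D,\dots,(L-1)D,LD\}$, then
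\[
k\leq(b+1)r+v\binom Lr.
\]
\end{theorem}

\begin{proof}
Let $\phi$ be the indicator function of $\F_q^*$. By Lemma \ref{lem:slope}, the family
\[
(1+T)^{L-\wt(x)/D}=(1+T)^L\prod_{i=1}^n(1+\phi(x_i)T)^{-1/D}
\]
has slope at most $b+1$. Its coefficient of $T^r$ is $\binom Lr$ at $x=0$ and is zero at every other codeword. Apply \eqref{eq:key} to this coefficient.
\end{proof}

\section{The minimum distance}

Jamison's theorem concerns the restriction of a code to the support of one codeword. This restriction is in general no longer $\Delta$-divisible, and we first isolate the property that survives. For a set $I$ of coordinates, a word $x$ and $c\in\F_q$, put
\[
N_c(x)=N^I_c(x)=|\{i\in I\mid x_i=c\}|.
\]

\begin{definition}
A code $V$ is \emph{$D$-balanced on $I$} if $N_c(x)\equiv N_0(x)\pmod D$ for all $x\in V$ and all $c\in\F_q$.
\end{definition}

Taking $x=0$ shows that $D$ then divides $|I|$. Summing over the $q$ values, we obtain
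\begin{equation}\label{eq:div}
qN_c(x)\equiv|I|\equiv0\pmod D\qquad\text{for all }x\in V\text{ and }c\in\F_q.
\end{equation}

\begin{lemma}\label{lem:balanced}
Let $\C$ be a $\Delta$-divisible code, and let $y\in\C$ be a word whose nonzero entries all equal $1$. Then $\C$ is $\Delta$-balanced on $\sigma(y)$.
\end{lemma}

\begin{proof}
With $I=\sigma(y)$ we have $N_0(x)-N_c(x)=\wt(x-cy)-\wt(x)$.
\end{proof}

\begin{proposition}\label{prop:jamison}
Let $V$ be $\Delta$-balanced on a nonempty set $I$, and suppose that every nonzero $x\in V$ takes the value $1$ somewhere on $I$. Then $\dim V\leq\alpha|I|/\Delta$, with $\alpha$ as in Theorem B.
\end{proposition}

\begin{proof}
Write $W=|I|/\Delta$ and $N_c=N_c(x)$. By \eqref{eq:div}, the expression
\[
P_x(T)=\prod_{c\in\F_q}(1-cT)^{qN_c/\Delta}
\]
is a polynomial over $\F_q$, of degree at most $qW$. We have $P_0=1$, whereas $P_x(1)=0$ for $x\neq0$ because $N_1>0$.

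The numbers $e_c=(N_c-N_0)/\Delta$ are integers. From the identities $\prod_{c\neq0}(1-cT)=1-T^{q-1}$ and $(1-cT)^q=1-cT^q$ we get
\[
P_x(T)=(1-T^{q-1})^{qN_0/\Delta}\prod_{c\neq0}(1-cT^q)^{e_c}\qquad\text{in }\F_q[[T]].
\]
We lift this factorisation to characteristic zero, by setting
\[
F_x(T)=(1-T^{q-1})^{qN_0/\Delta}\prod_{c\neq0}(1-\omega(c)T^q)^{e_c}.
\]
All exponents are integers, so $F_x$ lies in $\OO[[T]]$ and reduces to $P_x$.

Let $\phi$ be the indicator function of $0\in\F_q$. Since $\prod_{c\neq0}(1-\omega(c)T^q)=1-T^{q(q-1)}$, we can split $F_x$ in $K[[T]]$ into factors that each depend on one coordinate:
\[
F_x(T)=\prod_{i\in I}\big(1-\phi(x_i)T^{q-1}\big)^{q/\Delta}\,\big(1-\phi(x_i)T^{q(q-1)}\big)^{-1/\Delta}\,\big(1-\omega(x_i)T^q\big)^{1/\Delta}.
\]
By Lemma \ref{lem:slope}, the three types of factor have slopes at most
\[
\frac a{q-1},\qquad\frac{a+1}{q(q-1)},\qquad\frac{a+\eta}{q}.
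\]
As $a+1\leq qa$, none of these exceeds $\alpha/q$. Hence $F_x$ has slope at most $\alpha/q$.

Let $g(x)$ be the sum of the coefficients of $T^0,\dots,T^{qW}$ in $F_x$. Then $h(g)\leq\alpha W$. Moreover $g(x)$ lies in $\OO$ and reduces to $P_x(1)$, so $\sum_xg(x)$ is a unit. The claim follows from \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem B]
Let $y$ be a nonzero codeword, with its nonzero entries scaled to $1$. Let $I=\sigma(y)$, and let $V$ be a complement of $\langle y\rangle$ in the code. If some nonzero $x\in V$ never took the value $1$ on $I$, then $\sigma(y)\subseteq\sigma(x-y)$, contrary to minimality. Lemma \ref{lem:balanced} and Proposition \ref{prop:jamison} now give $k-1\leq\alpha\wt(y)/\Delta$.
\end{proof}

\begin{remark}\label{rem:tight}
Let $a$ be an integer and $k\geq a+2$. In ${\rm PG}(k-1,q)$, take a hyperplane $H$, a $\Delta$-divisible strong blocking multiset of $H$, and a point $P\notin H$. Add $\lceil(k-1)/a\rceil$ subspaces of projective dimension $a$ that pass through $P$ and span the whole space. The resulting multiset is $\Delta$-divisible. It is also strong blocking: a hyperplane that misses $P$ is spanned by its intersections with the added subspaces, and a hyperplane through $P$ is spanned by $P$ and its intersection with $H$. The codeword of $H$ has weight $\Delta\lceil(k-1)/a\rceil$. So Theorem B is asymptotically sharp up to the factor $\alpha/a$, which tends to $1$ with $q$.
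\end{remark}

\section{The lower bound for the length}

We also need to know that no codeword is too heavy. For $\Delta=q$, the following is the bound $\wt(y)\leq n-k+1$ of Ashikhmin and Barg \cite{AB}. The divisibility of the residual code used in the proof goes back to Ward \cite{Ward98}.

\begin{lemma}\label{lem:max}
In a $\Delta$-divisible minimal $[n,k]_q$-code with $k\geq2$, every nonzero codeword $y$ satisfies
\[
n-\wt(y)\geq\frac{\Delta(k-1)}{qa}.
\]
\end{lemma}

\begin{proof}
Scale the nonzero entries of $y$ to $1$, and delete the coordinates in $I=\sigma(y)$. By minimality only the multiples of $y$ become zero, so the new code has dimension $k-1$. The image of $x$ has weight $\wt(x)-|I|+N_0^I(x)$, which is divisible by $\Delta/q$ by Lemma \ref{lem:balanced} and \eqref{eq:div}. Theorem \ref{thm:ward} with $D=\Delta/q$ and $r=L=\lfloor q(n-\wt(y))/\Delta\rfloor$ gives $k-1\leq aL$.
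\end{proof}

\begin{proof}[Proof of Theorem A]
The upper bound is Proposition \ref{prop:upper} with $s=1$.

For the lower bound, consider a $\Delta$-divisible minimal $[n,k]_q$-code with minimum distance $d$ and maximum weight $L\Delta$. We may assume $L\leq2k$, since otherwise $n>2k\Delta$. Theorem \ref{thm:ward} with $r=L-d/\Delta+1$, together with \eqref{eq:legendre}, gives
\[
L-\frac d\Delta\geq\frac{k-\log_q(2k)}{a+1}-1 .
\]
Adding the inequalities of Theorem B and Lemma \ref{lem:max}, we obtain
\[
\frac n\Delta=\frac d\Delta+\Big(L-\frac d\Delta\Big)+\Big(\frac n\Delta-L\Big)\geq(k-1)\Big(\frac1\alpha+\frac1{qa}\Big)+\frac{k-\log_q(2k)}{a+1}-1 .
\]
If $\alpha=qa/(q-1)$, then $\frac1\alpha+\frac1{qa}=\frac1a$. Otherwise $\alpha=a+\eta$ and the same sum exceeds $\frac1{a+\eta}$. For prime $q$ we are in the first case, because $\eta=1/(q-1)$. For $\Delta=q$, Theorem \ref{thm:known} allows us to use the value $\alpha=q/(q-1)$ for every $q$.

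Finally, if $q$, $a$ and $k/a$ tend to infinity, both bounds are $(2+o(1))k/a$.
\end{proof}

\begin{remark}
For $\Delta=q$, the table compares the resulting bounds on $\liminf_k m(k,q;q)/k$ with the numerical values in \cite{Scotti}, which hold for all minimal codes. For $q\leq3$ the latter remain better.
\begin{center}
\begin{tabular}{c|c|c|c}
$q$ & lower bound of \cite{Scotti} & lower bound $3q/2$ & upper bound $2(q+1)$\\ \hline
4 & 5.568 & 6 & 10\\
5 & 6.5805 & 7.5 & 12\\
7 & 8.5987 & 10.5 & 16\\
8 & 9.6057 & 12 & 18
\end{tabular}
\end{center}
\end{remark}

\begin{remark}
Nearly the same conclusion holds when only part of the code is divisible. Let $\C$ be any minimal $[n,k]_q$-code whose restriction to a set $J$ of at least $qk/2$ coordinates is $q$-divisible, and assume $n\leq2qk$. Some nonzero codeword then vanishes at $\frac q2(k-\log_q(2k))-q$ or more coordinates of $J$. This is clear if the restriction is not injective, and otherwise it follows from Theorem \ref{thm:ward}. By Theorem \ref{thm:known}, $n\geq(\frac32q-1)k-O(q\log k)$.
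\end{remark}

\begin{remark}
For a fixed integer $a$ and large $q$, the constant $\frac1a+\frac1{a+1}$ is all that the two weight restrictions can give. Fix $\epsilon>0$, and run the construction of Proposition \ref{prop:upper} with $M=\lceil(\frac1a+\frac1{a+1}+\epsilon)k\rceil$ maps. The probability that $z$ of them have a common nonzero vector in their kernels is at most $2^Mq^{k-(a+1)z}$. For large $q$ and $k$, we can therefore arrange that all nonzero weights lie between $\Delta k/a$ and $M\Delta$. Such a code has length $M\Delta(1+q^{-1}+\dots+q^{-a})$, and it satisfies the conclusions of both Theorem B and Lemma \ref{lem:max}.
\end{remark}

Closing the remaining gap for $a=1$ would in particular determine how many lines are needed, asymptotically, to form a strong blocking set. We leave it as a question.

\begin{question}
For a fixed integer $a\geq1$, does $\liminf_k m(k,q;q^a)/(q^ak)$ tend to $2/a$ as $q\to\infty$?
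\end{question}

\section{Strong $s$-blocking sets}

To prove Theorem C we pass to smaller and smaller sets of coordinates. Each passage costs one factor $q$ in the modulus.

\begin{lemma}\label{lem:restrict}
Let $\C$ be $\Delta$-balanced on $I$, let $z\in\C$, and let $J=\{i\in I\mid z_i=0\}$. Then $\C$ is $(\Delta/q)$-balanced on $J$.
\end{lemma}

\begin{proof}
We have $\sum_{\lambda\in\F_q}N_c^I(x+\lambda z)=qN_c^J(x)+|I\setminus J|$, and modulo $\Delta$ the left-hand side does not depend on $c$.
\end{proof}

\subsection{Multiple blocking}

We need a version of Proposition \ref{prop:jamison} in which every value is taken many times. Without divisibility, bounds of this kind are due to Bruen \cite{Bruen} and, by a $p$-adic method, to Ball and Blokhuis \cite{BB}.

\begin{proposition}\label{prop:bruen}
Let $V\neq0$ be $\Delta$-balanced on $I$. Put $W=|I|/\Delta$, and let $t$ be the minimum of $qN_c(x)/\Delta$ over all nonzero $x\in V$ and all $c\in\F_q$. If $t\geq q-1$, then
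\[
\dim V\leq\frac{q(a+1)}{q-1}\,(W-t+q-1)+q+2\log_q(2W).
\]
\end{proposition}

\begin{proof}
By averaging, $t\leq W$. Put $r=\lfloor(W-t)/(q-1)\rfloor+1$, so that
\begin{equation}\label{eq:r}
W-t<(q-1)r\leq W-t+q-1\leq W.
\end{equation}
We shall construct a function of height at most $(a+1)qr$ that vanishes at every $x\neq0$.

Let $X(T)\in\mathbb{Q}[[T]]$ be the solution of $X=1+TX^{1/q}$ with constant term $1$. For rational $\rho$ and $j\geq1$, Lagrange inversion gives
\begin{equation}\label{eq:lagrange}
[T^j]\,X^\rho=\frac\rho j\binom{\rho-1+j/q}{j-1}=\frac{\rho}{j!}\prod_{l=1}^{j-1}\Big(\rho+\frac jq-l\Big).
\end{equation}
Since $a\geq1$, the series $E=X^{1/\Delta}$ therefore satisfies the hypothesis of Lemma \ref{lem:slope} with $b=a$. Let $\xi$ run over the $q!$ bijections from $\F_q$ to the set of $q$-th roots of unity in $K$, and define
\[
F_x(T)=\sum_\xi\prod_{i\in I}X(\xi(x_i)T)^{1/\Delta}.
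\]
This family has slope at most $a+1$. Let $g(x)$ be its coefficient of $T^{qr}$.

For each $\xi$, the $q$ distinct series $X(\xi(c)T)$, $c\in\F_q$, are the roots of the polynomial
\[
(Z-1)^q-T^qZ .
\]
In particular their product is $1$. Setting $e_c=(N_c(x)-\min_{c'}N_{c'}(x))/\Delta$, which is a nonnegative integer, we get
\[
F_x(T)=\sum_\xi\prod_{c\in\F_q}X(\xi(c)T)^{e_c}.
\]
This is a homogeneous symmetric polynomial of degree $\sum_ce_c$ in the roots. All elementary symmetric functions of the roots are constants, except the one of degree $q-1$, which has degree $1$ in $T^q$. So $F_x$ is a polynomial in $T^q$ of degree at most $\sum_ce_c/(q-1)$. For $x\neq0$ we have $\sum_ce_c\leq W-t<(q-1)r$, and hence $g(x)=0$.

For $x=0$ we have $F_0=\sum_\xi X(\xi(0)T)^W$, and \eqref{eq:lagrange} gives
\[
g(0)=q!\,\frac W{qr}\binom{W-1+r}{qr-1}.
\]
This number is nonzero because $W\geq(q-1)r$. By \eqref{eq:legendre}, its valuation is at most $q+2\log_q(2W)$. Now \eqref{eq:key} gives $\dim V\leq(a+1)qr+q+2\log_q(2W)$, and we conclude with \eqref{eq:r}.
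\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem C]
The upper bound is Proposition \ref{prop:upper}. For the lower bound, let $k$ be large and let $\C$ be a $\Delta$-divisible $s$-minimal $[n,k]_q$-code of least length. Then $n=O(k)$, where implied constants depend only on $q$, $\Delta$ and $s$.

Let $y_0$ be a nonzero codeword of minimum weight, with its nonzero entries scaled to $1$, and put $I_0=\sigma(y_0)$. For $j=0,\dots,s-1$, choose a codeword $y_{j+1}\notin\langle y_0,\dots,y_j\rangle$ with as few zeros on $I_j$ as possible, and let $I_{j+1}\subseteq I_j$ be the set of these zeros. Put
\[
W_j=\frac{q^j|I_j|}{\Delta}.
\]
By Lemmas \ref{lem:balanced} and \ref{lem:restrict}, the code $\C$ is $(\Delta/q^j)$-balanced on $I_j$ for $j\leq s-1$, and $\Delta/q^j\geq q$ in this range.

Let $V_j$ be a complement of $\langle y_0,\dots,y_j\rangle$ in $\C$. On $I_j$ the word $y_0$ is constantly $1$ and $y_1,\dots,y_j$ vanish. Therefore
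\begin{equation}\label{eq:min}
|I_{j+1}|=\min\{N_c^{I_j}(x)\mid x\in V_j\setminus\{0\},\ c\in\F_q\}.
\end{equation}
In particular $W_0\geq W_1\geq\dots\geq W_s$. We now estimate three kinds of contribution.

First, Theorem \ref{thm:ward} with $L=\lfloor n/\Delta\rfloor$ and $r=L-W_0+1$ gives
\[
\frac n\Delta-W_0\geq\frac k{a+1}-O(\log k).
\]

Second, $I_s$ is nonempty because $\C$ is $s$-minimal. By \eqref{eq:min}, Proposition \ref{prop:jamison} applies to $V_{s-1}$ on $I_{s-1}$ with modulus $\Delta/q^{s-1}$. The corresponding value of $\alpha$ is at most $\frac q{q-1}(a+2-s)$, so
\[
W_{s-1}\geq\frac{q-1}q\cdot\frac{k-s}{a+2-s}.
\]

Third, for large $k$ the last inequality shows that $W_{j+1}\geq q-1$ for $0\leq j\leq s-2$. So Proposition \ref{prop:bruen} applies to $V_j$ on $I_j$ with modulus $\Delta/q^j$, and by \eqref{eq:min} its parameters are $W=W_j$ and $t=W_{j+1}$. It gives
\[
W_j-W_{j+1}\geq\frac{q-1}q\cdot\frac k{a+1-j}-O(\log k)\qquad(0\leq j\leq s-2).
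\]

The sum of these inequalities is the asserted lower bound. That bound is at least $\frac{q-1}{q}\cdot\frac{s+1}{a+1}$, and comparing this with the upper bound gives the last sentence of the theorem.
\end{proof}

\begin{remark}
Unions of subspaces of projective dimension $s$, counted with multiplicity, are $q^s$-divisible. For $\Delta=q^s$ and large $k$, Theorem C gives length at least $\frac{q-1}q\big(\frac12+\frac13+\dots+\frac1{s+1}\big)q^sk$. The growth by a factor of order $\log s$, found in \cite{FS2} for unions of subspaces over large fields, is thus a consequence of divisibility alone, over every finite field.
\end{remark}

\end{document}
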